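\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\Os}{O^{*}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Tb}{\overline{\Theta}}
\newcommand{\fro}[1]{\|#1\|_{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Policy Optimization without Moving:\\ Logarithmic Guarantees for Linear Quadratic Systems\\ from Paired Rollouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

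\begin{document}
\maketitle

\begin{abstract}
We ask what the two-point cost oracle for the linear quadratic regulator reveals about policies that are never run. Consider a system with $m\ge2$ states, $k\ge 2$ inputs and a nondegenerate random initial state. We show that an $\epsilon$-optimal policy can be computed from $\mathrm{poly}(m,k)\cdot\Ot(\log\frac{\kappa}{r\epsilon})$ queries, all within distance $r$ of the initial policy. Here $r$ is arbitrarily small, and $\kappa$ bounds the initial cost and the conditioning of the problem. Earlier methods for this oracle follow a path to the optimum, and their guarantees are polynomial in $\kappa$. The improvement comes from a symmetry: the policies that the oracle cannot distinguish from a given one form an orbit of the orthogonal group, centered at its policy iteration update. This orbit can be located to $b$ digits with a number of queries nearly linear in $b$. We also show that the conclusion fails under one-point feedback, with a single input, or under additive noise. In each of these cases, a method that stays near its initial policy needs $\epsilon^{-\Omega(1)}$ queries.
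\end{abstract}

\section{Introduction}

Derivative-free methods are among the simplest tools in reinforcement learning. They run a policy, record its total cost, and use these numbers alone to choose the next policy. The linear quadratic regulator (LQR) has become the standard problem on which to analyze them. Malik et al.~\cite{malik} formalized the information available to such methods through two oracles. The one-point oracle returns the cost of one rollout, and the two-point oracle returns the costs of two policies run with the same randomness. Both withhold the states, with the stated aim of ruling out model-based procedures. The same authors note that even the natural gradient method of Fazel et al.~\cite{fazel} calls for a stronger oracle.

Known methods for these oracles learn by moving. They estimate a gradient at the current policy, take a short step, and begin again. Policies are executed all along the path, and the bounds on the number of steps are polynomial in the conditioning of the problem. An agent that observes states is in a different position. It can experiment near one trusted policy and find the optimal policy by computation. This contrast suggests the question studied here: \emph{Must a method that sees only costs travel to the optimal policy in order to find it?}

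The expected cost is analytic, so its exact values near the initial policy determine it everywhere. This is of little use on its own, since averaging $n$ rollouts gives accuracy $n^{-1/2}$ and analytic continuation amplifies the error. We need a quantity that can be measured to many digits from few random rollouts. We find one in the set of policies that the two-point oracle cannot tell apart.

\paragraph{Related work:}
Fazel et al.~\cite{fazel} proved global convergence of policy gradient methods for the randomly initialized LQR. Malik et al.~\cite{malik} obtained query complexities $\Ot(\epsilon^{-2})$ with one-point feedback and $\Ot(\epsilon^{-1})$ with two-point feedback, and Li and Xie~\cite{lixie} recently proved a high-probability form of the latter. The closest result to ours is that of Mohammadi, Soltanolkotabi and Jovanovi\'c~\cite{msj}, who showed that two-point random search needs a number of queries proportional to $\log(1/\epsilon)$; see~\cite{mzsj} for continuous time. To our knowledge, all existing guarantees for the two-point oracle have prefactors polynomial in the initial cost and the curvature parameters, and all are for methods that query policies close to the optimum. The methods of~\cite{ju,mog}, and model-free implementations~\cite{byb,ktr} of Hewer's policy iteration~\cite{hewer}, use observations of the state.

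Several of our ingredients come from elsewhere. Parametrizing the gains that share a Lyapunov matrix by an orthogonal matrix is a classical device of covariance control~\cite{sig}. The family of matrices in equation~\eqref{eq:adv} below is that of the dissipation inequality~\cite{willems}, known in reinforcement learning as potential-based shaping~\cite{nhr}. Our estimator of a second-moment matrix uses recursive preconditioning, as in Kamath et al.~\cite{klsu}. We are not aware of earlier work that uses the orthogonal symmetry as a source of information.

\paragraph{Our contributions}
We first show that two-point queries near a policy determine its advantage function up to scale, at a cost nearly linear in the number of digits required. This yields the natural gradient direction and the policy iteration update without any stronger oracle. We then show that $O(m^2)$ such measurements near the initial policy predict the advantage function of \emph{every} policy of bounded cost. Policy iteration can therefore be run offline.

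\paragraph{Main Theorem (informal).}
\emph{For a system with at least two states, at least two inputs and a nondegenerate random initial state, an $\epsilon$-optimal policy can be found from two-point queries confined to a ball of radius $r$ around the initial policy. The number of queries is polynomial in the dimensions and, up to doubly logarithmic factors, logarithmic in $1/\epsilon$, in $1/r$ and in the conditioning. With one-point feedback, a single input, or additive noise, confined queries can require $\epsilon^{-\Omega(1)}$ rollouts.}
\medskip

In particular, the polynomial dependence on conditioning in~\cite{malik,msj,lixie} can be replaced by a logarithmic one, using only policies that are stable and nearly as good as the initial one. The price is a high power of the dimension and a nondegeneracy assumption on the initial state.

\section{Background and problem set-up}

\subsection{Optimal control background}

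States $s_t\in\R^m$ and inputs $a_t\in\R^k$ obey $s_{t+1}=As_t+Ba_t+z_t$. A policy $K\in\R^{k\times m}$ plays $a_t=-Ks_t$ and incurs the sample cost $\sum_{t\ge0}\gamma^t(s_t^\top Qs_t+a_t^\top Ra_t)$, where $Q,R\succ0$. The matrices $(A,B,Q,R)$ are unknown. We write $\C(K)$ for the expected cost and $K^*$ for its minimizer, and call $K$ \emph{$\epsilon$-optimal} if $\C(K)\le\C(K^*)+\epsilon$. Distances between policies are in Frobenius norm.

Under \emph{random initialization}, $z_t=0$ and $s_0$ is random with $\EE[s_0s_0^\top]=I$. Under \emph{noisy dynamics}, $s_0=0$ and the $z_t$ are i.i.d.\ with mean zero and identity covariance. The two expected costs differ by the factor $\gamma/(1-\gamma)$~\cite{malik}. Noisy dynamics appear only in Theorem~\ref{thm:lower}. Elsewhere we use random initialization and absorb $\sqrt\gamma$ into $(A,B)$, so that $\gamma=1$.

Set $G_K=A-BK$. The cost is finite exactly when $G_K$ has spectral radius below one, and we then call $K$ \emph{stable}. For stable $K$, the operator $\Lo_K(X)=X-G_K^\top XG_K$ on symmetric matrices has inverse $\T_K(X)=\sum_{t\ge0}(G_K^\top)^tXG_K^t$. The sample cost is $s_0^\top P_Ks_0$, where $P_K=\T_K(Q+K^\top RK)$, and $\C(K)=\tr P_K$. Define
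\[
H_K=R+B^\top P_KB,\qquad E_K=RK-B^\top P_KG_K,\qquad K^+=K-H_K^{-1}E_K .
\]
Then $2E_K$ is the natural gradient, $E_{K^*}=0$, and $K^+$ is the policy iteration update.

\paragraph{Advantage matrices}
For symmetric $X\in\R^{m\times m}$, let $\Sh(X)=[A\ B]^\top X[A\ B]-\diag(X,0)$. The \emph{advantage matrix} of a stable policy is
\begin{equation}\label{eq:adv}
\Theta_K=\diag(Q,R)+\Sh(P_K).
\end{equation}
Substituting $a=v-Ks$ and using $\Lo_K(P_K)=Q+K^\top RK$ gives
\begin{equation}\label{eq:advform}
\begin{pmatrix}s\\a\end{pmatrix}^{\!\top}\Theta_K\begin{pmatrix}s\\a\end{pmatrix}
=v^\top H_Kv-2v^\top E_Ks,\qquad v=a+Ks .
\end{equation}
For a symmetric matrix $\Theta$ of size $m+k$, we denote its lower blocks by $\Theta^{as}$ and $\Theta^{aa}$, and set
\[
\mathrm{greedy}(\Theta)=(\Theta^{aa})^{-1}\Theta^{as},\qquad
\Theta|_K=\begin{pmatrix}I\\-K\end{pmatrix}^{\!\top}\Theta\begin{pmatrix}I\\-K\end{pmatrix}.
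\]
Our target will be the normalized matrix $\Tb_K=\Theta_K/(H_K)_{11}$, which satisfies $\mathrm{greedy}(\Tb_K)=K^+$.

Note that $\Sh(X)|_K=-\Lo_K(X)$. Hence $\Theta_K|_{K'}=\Lo_{K'}(P_{K'}-P_K)$ for stable $K$ and $K'$. With $\Delta=K'-K$, this is the usual cost difference formula
\begin{equation}\label{eq:diff}
P_{K'}-P_K=\T_{K'}(\Theta_K|_{K'}),\qquad
\Theta_K|_{K'}=\Delta^\top E_K+E_K^\top\Delta+\Delta^\top H_K\Delta .
\end{equation}

\subsection{Oracles and assumptions}

A one-point query returns one sample cost. A two-point query $(K,K')$ returns the sample costs of $K$ and $K'$ under the same draw of the randomness. Draws are independent across queries and are never revealed.

We are given a stable policy $K_0$ and numbers $\kappa\ge2$ and $L\ge 1$ such that
\begin{equation}\label{eq:kappa}
\max\big\{m,\,k,\,L,\,\|A\|,\,\|B\|,\,\|Q\|,\,\|Q^{-1}\|,\,\|R\|,\,\|R^{-1}\|,\,\C(K_0)\big\}\le\kappa,
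\end{equation}
and such that, for every symmetric $X$,
\begin{equation}\label{eq:moments}
\kappa^{-1}\fro X^2\le\EE(s_0^\top Xs_0)^2\le\kappa\fro X^2,\qquad
\EE(s_0^\top Xs_0)^4\le L\big(\EE(s_0^\top Xs_0)^2\big)^2 .
\end{equation}
The law of $s_0$ is otherwise unknown, and controllability is not assumed.

The standard Gaussian law satisfies~\eqref{eq:moments} with $L=81$, by hypercontractivity, and any $\kappa\ge m+2$. Factoring out the radius shows the same for the uniform law on the sphere of radius $\sqrt m$. By compactness, suitable constants exist for every law with eight moments that is not supported on the zero set of a nonzero quadratic form. This nondegeneracy is not assumed in~\cite{malik}. It excludes, for example, a random coordinate vector.

\paragraph{Notation}
The letters $c$ and $C$ denote positive universal constants, which may differ between occurrences. We write $\Os(x)$ for a scalar, matrix or operator of norm at most $\kappa^cx$. By~\eqref{eq:kappa}, this absorbs numerical constants and fixed powers of $m$, $k$ and $L$. The notation $\Ot$ hides factors polylogarithmic in $m$, $k$, $1/\delta$ and the displayed logarithms.

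\subsection{Some properties of the LQR cost}

Let $\G=\{K:\C(K)\le2\kappa\}$ and $\rho=1/(12\kappa^4)$. The next two lemmas are standard~\cite{hewer,fazel}. The third is the symmetry on which our results rest. All three are proved in Appendix~\ref{app:lqr}.

\begin{lemma}[Regularity]\label{lem:reg}
Every policy $K$ within distance $\rho$ of $\G$ is stable. On this set, $K$, $\Lo_K$, $\T_K$ and $H_K^{-1}$ are $\Os(1)$. So are $P_K$, $E_K$, $H_K$ and their first two derivatives in $K$.
\end{lemma}

\begin{lemma}[Policy iteration contracts]\label{lem:pi}
If $K\in\G$, then $\C(K^+)-\C(K^*)\le(1-\kappa^{-2})(\C(K)-\C(K^*))$.
\end{lemma}

\begin{lemma}[Indistinguishable policies]\label{lem:twin}
Let $K$ be stable. A policy $K'$ has the same sample cost as $K$ from every initial state if and only if
\[
K'=K^++H_K^{-1/2}\,O\,H_K^{1/2}(K-K^+)\qquad\text{for some orthogonal }O\in\R^{k\times k}.
\]
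\end{lemma}

For $k=1$ this orbit has at most two points. For $k\ge2$ and $E_K\neq0$ it contains curves through $K$, with tangents $\Omega E_K$ for skew-symmetric $\Omega$. The tangents will give us $E_K$, and the way they turn will give us $H_K$.

\section{Main results}

Throughout this section, except in Theorem~\ref{thm:lower}, we assume $m,k\ge2$ and conditions~\eqref{eq:kappa} and~\eqref{eq:moments}.

\subsection{Zero-order algorithm}

We perturb two rows of the policy at a time. For a pair $i<j$, let $\iota=[e_i\ e_j]\in\R^{k\times2}$, so that perturbations have the form $\iota U$ with $U\in\R^{2\times m}$. We identify $\R^{2\times m}$ with $\R^d$, where $d=2m$, and write
\[
\sE_K=\iota^\top E_K,\qquad \sH_K=\iota^\top H_K\iota,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
By~\eqref{eq:diff}, every sample cost has derivative zero in the direction $U=J\sE_K$. Algorithm~\ref{alg:tangent} searches for this direction. The observed differences shrink as the direction is approached, so each round gains a constant factor in accuracy from the same number of queries. Below, $(\cdot)_+$ is the positive part of a symmetric matrix.

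\begin{algorithm}[ht]
\caption{$\textsc{Tangent}(K,\iota,\beta,\delta')$}\label{alg:tangent}
\begin{algorithmic}[1]
\State $V\gets\beta^{-1}I_d$, \quad $\ell\gets\lceil2\log_2(1/\beta)\rceil$, \quad $n_0\gets\lceil CLd\log(d\ell/\delta')\rceil$
\For{$\ell$ rounds}
 \For{$1\le p\le q\le d$ and each sign $\pm$}
  \State $U\gets\frac12V^{-1/2}(e_p\pm e_q)$
  \State Query $(K+\beta^3\iota U,\,K)$ a total of $n_0$ times
  \State $\bar y^{\pm}_{pq}\gets$ average of $\min\{y^2,256Ld\}$, where $y$ is the cost difference divided by $\beta^3$
 \EndFor
 \State $\widehat F_{pq}\gets\widehat F_{qp}\gets\bar y^+_{pq}-\bar y^-_{pq}$ for all $p\le q$
 \State $V\gets V^{1/2}(\widehat F+\frac18I)_+V^{1/2}+\beta^2I$
\EndFor
\State $U\gets$ a unit eigenvector of $V$ for its smallest eigenvalue
\State \Return $W=J^\top U$ and the second smallest eigenvalue $\lambda$ of $V$
\end{algorithmic}
\end{algorithm}

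The direction is unique only if $\sE_K$ has rank two. Algorithm~\ref{alg:pair} therefore first chooses among six nearby base points. With $f_{pq}\in\R^{2\times m}$ denoting the matrix units, their offsets are
\[
\mathcal U_\alpha=\{0,\ \alpha(f_{11}+f_{22})\}\cup\{\alpha^3f_{pq}:p,q\in\{1,2\}\}.
\]
It then takes a short step along the tangent and measures the tangent again. If an operation in its last two lines is undefined, it returns an arbitrary value.

\begin{algorithm}[ht]
\caption{$\textsc{Pair}(K,\iota,\alpha,\delta')$}\label{alg:pair}
\begin{algorithmic}[1]
\State $\tau\gets\alpha^{11}$, \quad $\beta\gets\alpha^{27}$
\State Run $\textsc{Tangent}(K+\iota U,\iota,\beta,\delta')$ for each $U\in\mathcal U_\alpha$
\State $\bar K\gets$ the base point with the largest $\lambda$, \quad $W\gets$ the matrix returned there
\State $W'\gets$ the matrix returned by $\textsc{Tangent}(\bar K+\tau\iota JW,\iota,\beta,\delta')$
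\State $Y\gets W'W^\top(WW^\top)^{-1}$, \quad $Z\gets\tau^{-1}(2Y/\tr Y-I)J^\top$
\State \Return $(W,Z)/Z_{11}$
\end{algorithmic}
\end{algorithm}

\subsection{Estimation guarantees}

Running Algorithm~\ref{alg:pair} on all pairs of rows gives our first result.

\begin{theorem}\label{thm:local}
Let $K\in\G$ and $\zeta,\delta\in(0,1/2)$. There is a procedure that makes
\[
\Ot\big(Lk^2m^3\log(\kappa/\zeta)\big)
\]
two-point queries, all within distance $\zeta$ of $K$, and returns a symmetric matrix $\Gamma$ satisfying $\fro{\Gamma-\Tb_K}\le\zeta$ with probability at least $1-\delta$.
\end{theorem}

To pass from one policy to all policies, observe from~\eqref{eq:adv} that every advantage matrix, however it is scaled, lies in the subspace
\[
\V=\R\cdot\diag(Q,R)+\mathrm{range}(\Sh).
\]
Its dimension is at most $N+1$, where $N=m(m+1)/2$. Within $\V$, the matrix $\Tb_K$ is singled out by the linear equations $\Theta|_K=0$ and $\Theta^{aa}_{11}=1$, which involve no unknown parameters. The subspace $\V$ can thus serve as a model of the system.

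We learn it as follows. Draw $K^{(1)},\dots,K^{(n)}$ independently and uniformly from the ball of radius $r/2$ around $K_0$. Apply Theorem~\ref{thm:local} at each of them, with accuracy $\eta$ and failure probability $\delta/(2n)$, to obtain $\Gamma_1,\dots,\Gamma_n$. Write $\Gamma(w)=\sum_iw_i\Gamma_i$. For any policy $K$, predict $\widehat\Theta_K=\Gamma(\widehat w)$, where
\begin{equation}\label{eq:ridge}
\widehat w=\arg\min_{w\in\R^n}\Big\{\fro{\Gamma(w)|_K}^2+\big(\Gamma(w)^{aa}_{11}-1\big)^2+\eta^2\|w\|_2^2\Big\}.
\end{equation}

\begin{theorem}\label{thm:global}
There are universal constants $c_0,c_1,C$ for which the following holds. Let $\zeta,\delta\in(0,1/2)$ and $0<r\le\kappa^{-c_0}$, and set $n=\lceil C(N+\log(1/\delta))\rceil$ and $\eta=\zeta n^{-1/2}(r/\kappa)^{c_1N}$. The procedure above makes
\[
\Ot\Big(Lk^2m^5\big[m^2\log(\kappa/r)+\log(1/\zeta)\big]\Big)
\]
two-point queries, all within distance $r$ of $K_0$. With probability at least $1-\delta$,
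\[
\fro{\widehat\Theta_K-\Tb_K}\le\zeta\qquad\text{simultaneously for all }K\in\G .
\]
\end{theorem}

\subsection{Consequences for LQR optimization}

Once the queries have been made, we iterate $K_{t+1}=\mathrm{greedy}(\widehat\Theta_{K_t})$ from $K_0$. Each step solves one least-squares problem and uses no rollouts.

\begin{corollary}[Two-point, random initialization]\label{cor:opt}
Let $\epsilon,\delta,r\in(0,1/2)$. With probability at least $1-\delta$, an $\epsilon$-optimal policy can be computed from
\[
\Ot\Big(Lk^2m^5\big[m^2\log(\kappa/r)+\log(1/\epsilon)\big]\Big)
\]
two-point queries, followed by $T=\lceil\kappa^2\log(2\kappa/\epsilon)\rceil$ offline steps. With certainty, every queried policy is stable, lies within distance $r$ of $K_0$, and has cost at most $2\C(K_0)$.
\end{corollary}

The continuous symmetry of Lemma~\ref{lem:twin} needs two inputs. It concerns the cost from a given initial state, and we detect it by pairing rollouts. Our last result shows that Corollary~\ref{cor:opt} fails when any one of these three features is removed.

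\begin{theorem}\label{thm:lower}
There are universal constants $r_0,c>0$ for which the following holds. Take $m=2$, $\gamma=1/2$ and standard Gaussian noise, and consider any of these settings:
\begin{enumerate}
\item[(a)] one-point queries, random initialization, $k=2$;
\item[(b)] two-point queries, random initialization, $k=1$;
\item[(c)] two-point queries, noisy dynamics, $k=2$.
\end{enumerate}
There is a family of instances, with a common $K_0$ and with the quantities in~\eqref{eq:kappa} bounded by a universal constant, that has the following property. Let $\epsilon\le c$. Suppose an algorithm makes at most $n$ queries, all within distance $r_0$ of $K_0$, and on each instance returns an $\epsilon$-optimal policy with probability at least $3/4$. Then $n\ge c\,\epsilon^{-1/20}$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Query model & Noise model & Inputs & Queries near $K_0$\\ \hline
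Two-point & Random initialization & $k\ge2$ & $\Ot(\log(1/\epsilon))$\\
One-point & Random initialization & $k=2$ & $\Omega(\epsilon^{-1/20})$\\
Two-point & Random initialization & $k=1$ & $\Omega(\epsilon^{-1/20})$\\
Two-point & Noisy dynamics & $k=2$ & $\Omega(\epsilon^{-1/20})$\\ \hline
\end{tabular}
\caption{Dependence on $\epsilon$ when all queries must stay near the initial policy.}\label{tab:rates}
\end{table}

Table~\ref{tab:rates} collects these results. The hard instances for (a) and (c) have the same expected cost, and Corollary~\ref{cor:opt} applies to them under two-point feedback with random initialization. The exponential gap is therefore due entirely to the observations.

\paragraph{Dependence on conditioning:}
The initial cost, the norms of the system matrices and the smallest eigenvalues of $Q$ and $R$ enter the query bound only through $\log\kappa$. The bound remains polynomial in the dimensions when $\kappa$ is exponential in them, and a crude overestimate of $\kappa$ costs few queries. Our bound on the offline work is still polynomial in $\kappa$. As in~\cite{malik}, we count rollouts and not time steps.

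\paragraph{Dependence on precision:}
The oracle of~\cite{malik} returns sample costs exactly, but finitely many digits suffice. The proof of Lemma~\ref{lem:tangent} allows an arbitrary error of size $\beta^4$ in every observed cost. Corollary~\ref{cor:opt} therefore needs each cost to $O(m^2\log(\kappa/r)+\log(n/\epsilon))$ binary places.

\section{Proofs of main results}

\subsection{Proof of Theorem~\ref{thm:local}}

Take $\alpha=\zeta\kappa^{-c}$ and $\delta'=\delta/(7k^2)$. The exponents hidden in $\Os$ do not depend on $c$. We choose $c$ so large that each of the finitely many terms $\Os(\alpha)$ below is as small as required. Every query of Algorithm~\ref{alg:tangent} is within distance $\beta^2$ of its base point, because $V\succeq\beta^2I$ at all times. Since $\fro W=1$, every query of Algorithm~\ref{alg:pair} is within distance $\sqrt2\alpha+\tau+\beta^2\le\min\{\zeta,\rho/2\}$ of $K$.

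Fix a pair $i<j$. The definition of $E_K$ gives the identity
\[
E_{K+\Delta}=E_K+H_K\Delta-B^\top(P_{K+\Delta}-P_K)G_{K+\Delta}.
\]
Combining it with~\eqref{eq:diff} and Lemma~\ref{lem:reg}, we obtain
\begin{equation}\label{eq:Epert}
\sE_{K'+\iota U}=\sE_{K'}+\sH_{K'}U+\Os\big(\fro{U^\top\sE_{K'}+\sE_{K'}^\top U}+\fro U^2\big)
\end{equation}
whenever $\fro{K'-K}$ and $\fro U$ are at most $\rho/2$. We use two lemmas, proved in the following subsections. In both, $\sigma_2$ is the smaller singular value of a $2\times m$ matrix.

\begin{lemma}\label{lem:tangent}
Let $\fro{K'-K}\le\rho/2$ and $\sigma=\sigma_2(\sE_{K'})$. With probability at least $1-\delta'$, the output of $\textsc{Tangent}(K',\iota,\beta,\delta')$ satisfies $\sigma^2=\Os(\lambda)$ and $\lambda=\Os(\sigma^2+\beta^2)$, and, if $\sigma>0$,
\[
W=\sE_{K'}/\nu+\Os(\beta/\sigma)\qquad\text{for some }\nu\in\{\pm\fro{\sE_{K'}}\}.
\]
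\end{lemma}

\begin{lemma}\label{lem:six}
Some $U\in\mathcal U_\alpha$ satisfies $\sigma_2(\sE_{K+\iota U})\ge\alpha^4$.
\end{lemma}

There are seven calls to Algorithm~\ref{alg:tangent} for each pair, so all calls succeed with probability at least $1-\delta$. We work on this event. Write $\sE$, $\sH$ and $\sigma$ for the quantities at $\bar K$. The two lemmas and the choice of $\bar K$ give $\alpha^8=\Os(\sigma^2+\beta^2)$, and hence $\sigma\ge\alpha^5$. Since $\beta/\alpha^5=\tau^2$, we have
\[
W=\sE/\nu+\Os(\tau^2),\qquad \alpha^5\le|\nu|=\Os(1).
\]

Let $\sE'$ be the value of $\sE$ at $\bar K+\tau\iota JW$. Because $J$ is skew-symmetric, the direction $U=\tau JW$ satisfies $U^\top\sE+\sE^\top U=\Os(\tau^3)$. Equation~\eqref{eq:Epert} then gives $\sE'=\sE+\tau\sH JW+\Os(\tau^2)$. In particular $\sigma_2(\sE')\ge\alpha^5/2$, so Lemma~\ref{lem:tangent} yields $\sE'=\nu'W'+\Os(\tau^2)$ for some $\nu'\ne0$. Therefore
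\[
\nu'W'=(\nu I+\tau\sH J)W+\Os(\tau^2).
\]
The right inverse $W^\top(WW^\top)^{-1}$ is $\Os(\alpha^{-5})$. Multiply by it and divide by $\nu$. As $\tau^2\alpha^{-10}=\tau\alpha$, this gives
\[
\frac{\nu'}{\nu}\,Y=I+\frac\tau\nu\,\sH J+\Os(\tau\alpha).
\]
The matrix $\sH$ is symmetric, so $\tr(\sH J)=0$. The right side thus has trace $2+\Os(\tau\alpha)$, and its operator norm is at most $2$ because $\tau/|\nu|\le\alpha^6$. Dividing each side by half its trace removes the unknown factor $\nu'/\nu$:
\[
\frac{2Y}{\tr Y}=I+\frac\tau\nu\,\sH J+\Os(\tau\alpha).
\]
Hence $Z=\sH/\nu+\Os(\alpha)$. Since $\fro{\bar K-K}\le2\alpha$, Lemma~\ref{lem:reg} shows that $\nu\,(W,Z)=(\sE_K,\sH_K)+\Os(\alpha)$. Using $(H_K)_{ii}\ge1/\kappa$, we conclude that
\[
(W,Z)/Z_{11}=(\iota^\top E_K,\ \iota^\top H_K\iota)/(H_K)_{ii}+\Os(\alpha).
\]

The pairs $(1,j)$ provide $E_K$, the first row of $H_K$ and the diagonal of $H_K$, all divided by $(H_K)_{11}$. A pair with $1<i<j$ provides $(H_K)_{ij}/(H_K)_{ii}$, which we multiply by the estimate of $(H_K)_{ii}/(H_K)_{11}$. All these ratios are $\Os(1)$, so we obtain $(E_K,H_K)/(H_K)_{11}$ with error $\Os(\alpha)$. Formula~\eqref{eq:advform} converts this into $\Tb_K$ with error $\Os(\alpha)\le\zeta$. The number of queries is $7\binom k2\,\ell\, d(d+1)\,n_0$, which has the stated order. \qed

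\subsubsection{Proof of Lemma~\ref{lem:tangent}}

Write $\sE=\sE_{K'}$ and $\Xi(U)=U^\top\sE+\sE^\top U$. By~\eqref{eq:diff}, the derivative of the sample cost in the direction $\iota U$ is $s_0^\top\T_{K'}(\Xi(U))s_0$. Let $F\succeq0$ be the $d\times d$ matrix for which $\langle U,FU\rangle$ is the second moment of this derivative. We first show that, with probability at least $1-\delta'$, the final $V$ satisfies
\begin{equation}\label{eq:sandwich}
F+\beta^2I\preceq V\preceq2(F+\beta^2I).
\end{equation}

\paragraph{One round:}
Condition on the past, and suppose that $V\succeq F+\beta^2I$. This holds initially because $F=\Os(1)$. Put $\widetilde F=V^{-1/2}FV^{-1/2}$. Each direction $U$ in the round has $\langle U,FU\rangle\le1$ and $\fro U\le1/\beta$. By polarization, $\widetilde F_{pq}$ is the difference of the values of $\langle U,FU\rangle$ for the two signs.

Taylor's theorem and Lemma~\ref{lem:reg} give $y=s_0^\top\big(\T_{K'}(\Xi(U))+\Os(\beta)\big)s_0$. By~\eqref{eq:moments},
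\[
\EE y^2=\langle U,FU\rangle+\Os(\beta)\le2,\qquad \EE y^4\le4L .
\]
Truncation lowers the mean of $y^2$ by at most $\EE y^4/(256Ld)\le1/(64d)$. Bounding the operator norm by $d$ times the largest entry gives $\|\EE\widehat F-\widetilde F\|\le1/64+\Os(\beta)$.

The matrix $\widehat F-\EE\widehat F$ is a sum of independent centered symmetric matrices, one for each query. Each is a scalar multiple of $e_pe_q^\top+e_qe_p^\top$ for some $p<q$, or of $e_pe_p^\top$. The squares of these fixed matrices sum to $dI$. The scalars are bounded by $b=256Ld/n_0$ and have variance at most $4L/n_0^2$. The sum of the expected squares of the summands therefore has norm at most $v=8Ld/n_0$. The matrix Bernstein inequality~\cite{tropp} states that
\[
\Pr\big\{\|\widehat F-\EE\widehat F\|\ge x\big\}\le2d\exp\Big(\frac{-x^2/2}{v+bx/3}\Big).
\]
For $x=1/16$ and our choice of $n_0$, this is at most $\delta'/\ell$.

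The map $y\mapsto\min\{y^2,256Ld\}$ is $\Os(1)$-Lipschitz, so errors of size $\beta^4$ in the observed costs would change $\widehat F$ by only $\Os(\beta)$. With or without such errors, $\|\widehat F-\widetilde F\|\le1/8$ with probability at least $1-\delta'/\ell$. On this event $\widetilde F\preceq\widehat F+\frac18I\preceq\widetilde F+\frac14I$, and the updated matrix satisfies
\[
F+\beta^2I\preceq V_{\rm new}\preceq F+\beta^2I+\tfrac14V .
\]
After $\ell$ successful rounds, $V\preceq\frac43(F+\beta^2I)+4^{-\ell}\beta^{-1}I$. Since $4^{-\ell}\le\beta^4$, this proves~\eqref{eq:sandwich}.

\paragraph{Reading off the direction:}
By~\eqref{eq:moments} and Lemma~\ref{lem:reg}, the quantities $\langle U,FU\rangle$ and $\fro{\Xi(U)}^2$ are within a factor $\Os(1)$ of each other. Let $\sigma_1\ge\sigma_2=\sigma$ be the singular values of $\sE$. Expressing $U$ in the singular bases of $\sE$, we have
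\[
\fro{\Xi(U)}^2=4\sigma_1^2U_{11}^2+4\sigma_2^2U_{22}^2+2(\sigma_1U_{12}+\sigma_2U_{21})^2+2\sum_{p\le2<q}\sigma_p^2U_{pq}^2 .
\]
Thus the smallest singular value of $\Xi$ is zero, and the second smallest lies in $[\sqrt2\sigma,2\sigma]$. The claims about $\lambda$ follow from~\eqref{eq:sandwich} and the min-max principle.

If $\sigma>0$, the kernel of $\Xi$ is the line through $J\sE$. The bottom eigenvector $U$ of $V$ satisfies $\langle U,FU\rangle\le\lambda_{\min}(V)\le2\beta^2$, so $\Xi(U)=\Os(\beta)$. Its component orthogonal to $J\sE$ is therefore $\Os(\beta/\sigma)$. As $U$ is a unit vector, $U=\pm J\sE/\fro{\sE}+\Os(\beta/\sigma)$. Multiplying by $J^\top$ finishes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:six}}

Let $\sE_K=\sigma_1u_1v_1^\top+\sigma_2u_2v_2^\top$ be a singular value decomposition. If $\sigma_2\ge\alpha^4$, take $U=0$. Otherwise there are two cases.

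\paragraph{Case 1:} Suppose that $\sigma_1\le\alpha^2$, and take $U=\alpha(f_{11}+f_{22})$. By~\eqref{eq:Epert}, $\sE_{K+\iota U}=\sH_KU+\Os(\alpha^2)$. Since $\sH_K\succeq I/\kappa$, its smaller singular value is at least $\alpha/\kappa-\Os(\alpha^2)\ge\alpha^4$.

\paragraph{Case 2:} Suppose that $\sigma_1>\alpha^2$. Choose $q\in\{1,2\}$ with $\langle v_1,e_q\rangle^2\le1/2$. Let $v$ be the normalized projection of $e_q$ onto $v_1^\perp$, so that $\langle v,e_q\rangle\ge1/\sqrt2$. Let $\psi$ be the differential at zero of the map $U\mapsto u_2^\top\sE_{K+\iota U}\,v$.

The direction $U=u_2e_q^\top$ has $\fro{U^\top\sE_K}=\sigma_2<\alpha^4$. Hence~\eqref{eq:Epert} gives
\[
\psi(u_2e_q^\top)=(u_2^\top\sH_Ku_2)\langle v,e_q\rangle+\Os(\alpha^4)\ge\frac1{2\kappa}.
\]
By linearity, $|\psi(f_{pq})|\ge1/(4\kappa)$ for some $p\in\{1,2\}$. For $U=\alpha^3f_{pq}$ we then have
\[
[u_1\ u_2]^\top\,\sE_{K+\iota U}\,[v_1\ v]=
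\begin{pmatrix}\sigma_1+\Os(\alpha^3)&\Os(\alpha^3)\\ \Os(\alpha^3)&\alpha^3\psi(f_{pq})+\Os(\alpha^4)\end{pmatrix}.
\]
Since $\sigma_1>\alpha^2$, this matrix has norm at most $2\sigma_1$ and determinant at least $\sigma_1\alpha^3/(8\kappa)$ in absolute value. Its smaller singular value is therefore at least $\alpha^3/(16\kappa)\ge\alpha^4$. The vectors $v_1$ and $v$ are orthonormal, so the same bound holds for $\sE_{K+\iota U}$. \qed

\subsection{Proof of Theorem~\ref{thm:global}}

Note that $\C(K_0)\ge\tr Q\ge1/\kappa$. By Lemma~\ref{lem:reg}, we can choose $c_0$ so that every policy within distance $r$ of $K_0$ has cost at most $\C(K_0)+1/\kappa\le2\C(K_0)$. In particular, Theorem~\ref{thm:local} applies at each $K^{(i)}$. Since $\eta\le r/2$, all queries are within distance $r$ of $K_0$. Their number is $n\cdot\Ot(Lk^2m^3\log(\kappa/\eta))$, which has the stated order.

The following lemma, proved in the next subsection, says that the sampled matrices span all the others with controlled coefficients.

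\begin{lemma}\label{lem:span}
There is a universal constant $c_2$ for which the following holds with probability at least $1-\delta/2$. For every $K\in\G$, there is $w\in\R^n$ such that
\[
\Tb_K=\sum_iw_i\Tb_{K^{(i)}}\qquad\text{and}\qquad\|w\|_1\le M:=(\kappa/r)^{c_2N}.
\]
\end{lemma}

With probability at least $1-\delta$, this event holds and $\fro{\Gamma_i-\Tb_{K^{(i)}}}\le\eta$ for all $i$. The rest of the argument is deterministic.

Fix $K\in\G$. We have $\Tb_K|_K=0$ and $(\Tb_K)^{aa}_{11}=1$. The vector from Lemma~\ref{lem:span} therefore has objective value $\Os(M^2\eta^2)$ in~\eqref{eq:ridge}, and so does the minimizer $\widehat w$. In particular $\|\widehat w\|_2=\Os(M)$. Put $\eta'=\sqrt nM\eta$ and $\Theta=\sum_i\widehat w_i\Tb_{K^{(i)}}$. Then $\Theta\in\V$, and
\[
\Theta=\widehat\Theta_K+\Os(\eta'),\qquad \Theta|_K=\Os(\eta'),\qquad \Theta^{aa}_{11}=1+\Os(\eta').
\]
By~\eqref{eq:adv}, $\V=\R\Tb_K+\mathrm{range}(\Sh)$, so we may write $\Theta=x\Tb_K+\Sh(X)$ with $x\in\R$. Then $\Theta|_K=-\Lo_K(X)$, whence $X=-\T_K(\Theta|_K)=\Os(\eta')$. The condition on $\Theta^{aa}_{11}$ now forces $x=1+\Os(\eta')$. We conclude that $\widehat\Theta_K=\Tb_K+\Os(\eta')$. This error is at most $\zeta$ once $c_1-c_2$ is large enough. \qed

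\subsubsection{Proof of Lemma~\ref{lem:span}}

We use two published results. The first is the $\varepsilon$-net theorem~\cite{hw}. For a class of sets of VC dimension $v$, a sample of size $C(v+\log(1/\delta))$ meets every set of probability at least $1/4$, except with probability $\delta/2$. The second is the Remez-type inequality of Brudnyi and Ganzburg~\cite{bg}. If $S$ is a subset of positive volume of a convex body $\mathbb B\subset\R^D$, and $\pi$ is a polynomial of degree at most $g$, then
\begin{equation}\label{eq:remez}
\sup_{\mathbb B}|\pi|\le\Big(\frac{4D\,\mathrm{vol}(\mathbb B)}{\mathrm{vol}(S)}\Big)^{g}\sup_S|\pi| .
\end{equation}

Let $\mathbb B$ be the ball of radius $r/2$ around $K_0$. Consider the sets $\{K\in\mathbb B:\phi(\Tb_K)>\mu\}$, where $\phi$ is a linear functional on $\V$ and $\mu\in\R$. They are preimages of halfspaces in $\V$, so their VC dimension is at most $N+2$. We work on the event that the sample meets each such set of relative volume at least $1/4$.

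Fix $\phi$ and let $\mu=\max_i|\phi(\Tb_{K^{(i)}})|$. The sample misses the sets defined by $(\phi,\mu)$ and $(-\phi,\mu)$. Hence $|\phi(\Tb_K)|\le\mu$ on at least half of $\mathbb B$.

In an orthonormal basis of the symmetric matrices, $\Lo_K$ is an $N\times N$ matrix with entries quadratic in $K$. Apply Cramer's rule to $\Lo_K(P_K)=Q+K^\top RK$. It shows that
\[
\pi(K)=\det(\Lo_K)\,\phi(\Theta_K)=\det(\Lo_K)\,(H_K)_{11}\,\phi(\Tb_K)
\]
extends from the stable policies to a polynomial on $\R^{k\times m}$ of degree at most $2N$. Since $\Lo_K$ and its inverse are $\Os(1)$ on $\G$, we have $\kappa^{-cN}\le|\det(\Lo_K)|\,(H_K)_{11}\le\kappa^{cN}$ there. Inequality~\eqref{eq:remez} with $D=mk$ now gives
\[
\sup_{\mathbb B}|\pi|\le(8mk)^{2N}\kappa^{cN}\mu .
\]
For $K\in\G\setminus\mathbb B$, apply~\eqref{eq:remez} again, with $D=1$, on the segment from $K_0$ to $K$. The segment may contain unstable policies, which is harmless because $\pi$ is a polynomial. We obtain $|\pi(K)|\le(8\fro{K-K_0}/r)^{2N}\sup_{\mathbb B}|\pi|$. As $K-K_0=\Os(1)$, a suitable $c_2$ gives
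\[
|\phi(\Tb_K)|\le M\max_i|\phi(\Tb_{K^{(i)}})|\qquad\text{for all }K\in\G\text{ and all }\phi .
\]
No linear functional separates $\Tb_K$ from the convex hull of the points $\pm M\Tb_{K^{(i)}}$, so $\Tb_K$ lies in this hull. \qed

\subsection{Proof of Corollary~\ref{cor:opt}}

Replace $r$ by $\min\{r,\kappa^{-c_0}\}$, which changes $\log(\kappa/r)$ by at most a constant factor. Apply Theorem~\ref{thm:global} with $\zeta=\epsilon\kappa^{-c}$. The claims about the queries follow from that theorem and the first paragraph of its proof.

Let $g_t=\C(K_t)-\C(K^*)$, and suppose that $K_t\in\G$. By Lemma~\ref{lem:reg}, both $\Tb_{K_t}$ and the inverse of its lower right block are $\Os(1)$. Hence $K_{t+1}=K_t^++\Os(\zeta)$. Lemma~\ref{lem:pi} shows that $K_t^+\in\G$. For large $c$, Lemmas~\ref{lem:reg} and~\ref{lem:pi} then give
\[
g_{t+1}\le(1-\kappa^{-2})g_t+\frac{\epsilon}{2\kappa^2}.
\]
By induction, $g_t\le(1-\kappa^{-2})^tg_0+\epsilon/2$ for all $t$. The induction continues because this bound implies $\C(K_t)\le\C(K_0)+\epsilon/2\le2\kappa$. Since $g_0\le\kappa$, we have $g_T\le\epsilon$. \qed

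\subsection{Proof of Theorem~\ref{thm:lower}}

Take $B=I_2$ in cases (a) and (c), and $B=e_1\in\R^2$ in case (b). For $\theta\in[0,1]$, set
\[
A=BB^\top,\qquad Q=I,\qquad R=(1+\theta)I,\qquad K_0=B^\top .
\]
Here we do not absorb $\gamma$ into $(A,B)$. Note that $A-BK_0=0$. Since $\gamma=1/2$, the two noise models have the same expected cost.

The problem splits into scalar ones. The scalar Riccati equation gives $K^*_\theta=x_\theta B^\top$, where $x_\theta\in(0,1)$ solves
\[
\frac{1-x}{x(1+x)}=1+\theta .
\]
Hence $|x_\theta-x_0|\ge c\theta$. By~\eqref{eq:diff} at $K^*_\theta$, the excess cost of any $K$ is at least $\fro{K-K_\theta^*}^2$. If $\theta=C\sqrt\epsilon$ with $C$ large, no policy is $\epsilon$-optimal for both instance $0$ and instance $\theta$. The laws of the transcripts of a successful algorithm on these instances are then at total variation distance at least $1/2$.

We claim that, for $r_0$ and $\theta$ small enough, the answers of the two instances to any permitted query are at total variation distance at most $C\theta^{1/10}$. Coupling the two runs query by query then gives $nC\theta^{1/10}\ge1/2$, which is the theorem.

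To prove the claim we use a result of Bogachev, Kosov and Zelenov~\cite[Theorem~4.2 and Section~1]{bkz}, specialized to degree two. Let $f$ and $g$ take values in $\R^j$ with $j\le2$, and let their components be quadratic polynomials in finitely or countably many independent standard Gaussian variables. Suppose that the components have variance at most $b$. Suppose also that $\EE\det(\langle\nabla f_p,\nabla f_q\rangle)_{p,q\le j}\ge a>0$, and likewise for $g$. Then
\begin{equation}\label{eq:bkz}
d_{\rm TV}(f,g)\le C(a,b)\,\big(\EE\|f-g\|_2\big)^{1/10}.
\end{equation}

Let $\xi$ denote $s_0$ or $(z_t)_{t\ge0}$, according to the noise model. The sample cost is a quadratic form $\xi^\top X_\theta(K)\xi$, with $X_\theta(K)$ affine in $\theta$. Near $K_0$, the series defining $X_\theta(K)$ and its first two derivatives in $K$ converge uniformly in trace norm, because $\|A-BK\|\le1/2$ and $\gamma=1/2$. For a one-point query, or a two-point query with $K=K'$, the claim follows from~\eqref{eq:bkz} with $j=1$, since $X_0(K_0)\neq0$. This settles case (a).

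Now consider a query $(K,K+hU)$ with $h>0$ and $\fro U=1$. Its answer is an invertible linear image of
\[
f_\theta=\Big(\xi^\top X_\theta(K)\xi,\ \ \xi^\top\frac{X_\theta(K+hU)-X_\theta(K)}{h}\,\xi\Big).
\]
Uniformly over permitted queries, the variances are bounded and $\EE\|f_\theta-f_0\|_2\le C\theta$. As $r_0$ and $\theta$ tend to zero, the two matrices converge in trace norm, uniformly in $U$, to $X=X_0(K_0)$ and to its derivative $Y_U$ in the direction $U$. The expected Gram determinant is continuous in this norm, and $U$ ranges over a compact set. It therefore suffices to check, for each $U\ne0$, that $X\xi$ and $Y_U\xi$ are linearly independent with positive probability.

\paragraph{Case (b):} For $U=(u_1,u_2)$, we have
\[
X=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad Y_U=U^\top K_0+K_0^\top U=\begin{pmatrix}2u_1&u_2\\u_2&0\end{pmatrix}.
\]
Then $\det[X\xi\ \ Y_U\xi]=2u_2\xi_1^2-2u_1\xi_1\xi_2-u_2\xi_2^2$, which is a nonzero polynomial.

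\paragraph{Case (c):} Under the policy $K_0+hU$ we have $s_{t+1}=z_t-hUz_{t-1}+O(h^2)$, where $z_{-1}=0$. The two limiting quadratic forms are
\[
2\sum_{t\ge0}\gamma^{t+1}\|z_t\|_2^2\qquad\text{and}\qquad\sum_{t\ge0}\gamma^{t+1}\big(2z_t^\top Uz_t-4z_t^\top Uz_{t-1}\big).
\]
Their gradients in $z_0$ are $2z_0$ and $(U+U^\top)z_0-U^\top z_1$. The determinant of these two vectors has the nonzero bilinear part $-2\det[z_0\ \ U^\top z_1]$, so it too is a nonzero polynomial.

\medskip
A nonzero polynomial in finitely many independent Gaussian variables is nonzero almost surely. The claim follows, and with it the theorem. \qed

\section{Discussion}

Withholding the states does not force a learner to proceed by local search. When the system has two inputs and rollouts can be paired on a nondegenerate initial state, the costs near one policy determine a subspace from which every policy iteration step can be computed. The number of rollouts needed is nearly linear in the number of digits sought. The expected cost gives no sign of this, since the same expected cost is exponentially harder to optimize from nearby queries under additive noise.

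Our results concern the information carried by the oracle, and we do not propose the algorithm for practical use in its present form. Its finite-difference scales were chosen to keep the proof short. It needs cost measurements of high precision, and the factor $k^2m^7$ is unlikely to be sharp. It would be useful to know whether the loss of $m^2\log(\kappa/r)$ digits in Lemma~\ref{lem:span} is necessary, and what can be recovered when the costs carry independent measurement noise.

Two further questions remain. We have not treated initial distributions that violate~\eqref{eq:moments}, for which the oracle may fail to distinguish a larger set of policies. Finally, the exponent $1/20$ in Theorem~\ref{thm:lower} comes from a general inequality, and we have not determined the true rates in those three settings. That theorem concerns confined queries only, and does not conflict with the guarantees of~\cite{msj} for methods that move.

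\appendix

\section{Properties of the randomly initialized LQR problem}\label{app:lqr}

We use the following observation twice. For stable $K$ and any $K'$, we have $\Theta_K|_{K'}=Q+K'^\top RK'-\Lo_{K'}(P_K)$. If $\Theta_K|_{K'}\preceq0$, then $P_K-G_{K'}^\top P_KG_{K'}\succeq Q\succ0$, and so $K'$ is stable. Moreover, completing the square in~\eqref{eq:advform} gives
\begin{equation}\label{eq:square}
\Theta_K|_{K'}=(K'-K^+)^\top H_K(K'-K^+)-(K-K^+)^\top H_K(K-K^+).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:reg}}

For $K\in\G$ we have $I/\kappa\preceq Q\preceq P_K\preceq2\kappa I$ and $\fro K^2\le\kappa\tr(K^\top RK)\le2\kappa^2$. Also,
\[
G_K^\top P_KG_K\preceq P_K-Q\preceq\Big(1-\frac1{2\kappa^2}\Big)P_K .
\]
Thus $G_K$ has norm at most $1-1/(4\kappa^2)$ in the operator norm induced by $P_K$. This norm is within a factor $\sqrt2\kappa$ of the usual one. If $\fro{K'-K}\le\rho$, then $B(K'-K)$ has induced norm at most $\sqrt2\kappa^2\rho\le1/(8\kappa^2)$. Hence
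\[
\|G_{K'}^t\|\le\sqrt2\kappa\Big(1-\frac1{8\kappa^2}\Big)^t .
\]
It follows that $K'$ is stable, that $\|\T_{K'}\|\le16\kappa^4$, and that $\|\Lo_{K'}\|\le1+2\kappa^2$.

In the equation $\Lo_{K'}(P_{K'})=Q+K'^\top RK'$, the operator and the right side are quadratic polynomials in $K'$ with coefficients $\Os(1)$. Differentiating up to twice and applying $\T_{K'}$ bounds $P_{K'}$ and its derivatives. The remaining bounds follow from the definitions and from $H_{K'}\succeq R\succeq I/\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:pi}}

Let $S=(K-K^+)^\top H_K(K-K^+)$. By~\eqref{eq:square}, $\Theta_K|_{K^+}=-S$ and $\Theta_K|_{K^*}\succeq-S$. Hence $K^+$ is stable, and~\eqref{eq:diff} gives
\[
\C(K)-\C(K^+)=\tr\T_{K^+}(S)\ge\tr S,\qquad
\C(K)-\C(K^*)\le\tr\T_{K^*}(S)\le\tr S\cdot\tr\T_{K^*}(I).
\]
The claim follows because $\tr\T_{K^*}(I)\le\kappa\tr\T_{K^*}(Q)\le\kappa\,\C(K^*)\le\kappa^2$. \qed

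\subsection{Proof of Lemma~\ref{lem:twin}}

The sample costs agree for every initial state if and only if $K'$ is stable and $P_{K'}=P_K$. By~\eqref{eq:diff} and the observation above, this is equivalent to $\Theta_K|_{K'}=0$. By~\eqref{eq:square}, that condition says that $H_K^{1/2}(K'-K^+)$ and $H_K^{1/2}(K-K^+)$ have the same Gram matrix. Two matrices of the same size have the same Gram matrix exactly when they differ by an orthogonal factor on the left. \qed

\begin{thebibliography}{99}

\bibitem{bkz} V.~I. Bogachev, E.~D. Kosov and G.~I. Zelenov. Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy--Landau--Littlewood inequality. \emph{Trans. Amer. Math. Soc.}, 370, 2018. arXiv:1602.05207.

\bibitem{byb} S.~J. Bradtke, B.~E. Ydstie and A.~G. Barto. Adaptive linear quadratic control using policy iteration. In \emph{American Control Conference}, 1994.

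\bibitem{bg} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR-Izv.}, 7, 1973.

\bibitem{fazel} M.~Fazel, R.~Ge, S.~Kakade and M.~Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In \emph{ICML}, 2018.

\bibitem{hw} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2, 1987.

\bibitem{hewer} G.~Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. \emph{IEEE Trans. Automat. Control}, 16, 1971.

\bibitem{ju} C.~Ju, G.~Kotsalis and G.~Lan. A model-free first-order method for linear quadratic regulator with $\tilde O(1/\varepsilon)$ sampling complexity. arXiv:2212.00084, 2022.

\bibitem{klsu} G.~Kamath, J.~Li, V.~Singhal and J.~Ullman. Privately learning high-dimensional distributions. In \emph{COLT}, 2019.

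\bibitem{ktr} K.~Krauth, S.~Tu and B.~Recht. Finite-time analysis of approximate policy iteration for the linear quadratic regulator. In \emph{NeurIPS}, 2019.

\bibitem{lixie} Y.~Li and C.~Xie. (Cheap) stochastic policy gradient converges with high probability for linear quadratic regulator. arXiv:2609.19712, 2026.

\bibitem{malik} D.~Malik, A.~Pananjady, K.~Bhatia, K.~Khamaru, P.~L. Bartlett and M.~J. Wainwright. Derivative-free methods for policy optimization: Guarantees for linear quadratic systems. arXiv:1812.08305, 2018.

\bibitem{msj} H.~Mohammadi, M.~Soltanolkotabi and M.~R. Jovanovi\'c. On the linear convergence of random search for discrete-time LQR. \emph{IEEE Control Systems Letters}, 5, 2021.

\bibitem{mzsj} H.~Mohammadi, A.~Zare, M.~Soltanolkotabi and M.~R. Jovanovi\'c. Convergence and sample complexity of gradient methods for the model-free linear-quadratic regulator problem. \emph{IEEE Trans. Automat. Control}, 67, 2022.

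\bibitem{mog} A.~Neshaei Moghaddam, A.~Olshevsky and B.~Gharesifard. Sample complexity of the linear quadratic regulator: A reinforcement learning lens. arXiv:2404.10851, 2024.

\bibitem{nhr} A.~Y. Ng, D.~Harada and S.~Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{ICML}, 1999.

\bibitem{sig} R.~E. Skelton, T.~Iwasaki and K.~M. Grigoriadis. \emph{A Unified Algebraic Approach to Linear Control Design}. Taylor \& Francis, 1998.

\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

\bibitem{willems} J.~C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Trans. Automat. Control}, 16, 1971.

\end{thebibliography}

\end{document}
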